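# Fixed-threshold identification and estimation of random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among random walks whose increments are bounded, have a density and take both signs, each is shown to be determined by the law of its first-passage time over a single, arbitrary positive level. This result is applied to level-triggered sampling with unobserved overshoots. Under a finite-entropy condition, it yields consistent estimators of the drift, the variance and the whole increment distribution at any fixed threshold.

## 1. Introduction

### 1.1. Identification from a first-passage time

Let $S_t:=X_1+\dots+X_t$ be a random walk whose increments are distributed as $X$. For a fixed $\Delta>0$, let
$$\tau:=\inf\{t\in\mathbb N: S_t\ge\Delta\}.$$
We ask whether the sequence $\mathsf P(\tau=t)$, $t\in\mathbb N$, determines the law of $X$.

The answer is known when this sequence is given for *all* $\Delta>0$. Such data amount to the laws of the running maxima or, equivalently, to the upward space-time Wiener–Hopf factor. Chaumont and Doney [4] conjectured that this factor determines every walk with $\mathsf P(X>0)>0$, and proved it for several classes, including walks with bounded increments. Kwaśnicki [10] proved the conjecture in full.

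Our main contribution is that *one level suffices* within the class of bounded, absolutely continuous increments that take both signs. We assume no smoothness of the density, the drift may have any sign, and $\Delta$ may be arbitrarily small compared with the increments. Only the behavior of $\mathsf P(\tau=t)$ as $t\to\infty$ is needed. The conclusion can fail for positive increments, for lattice increments, and for $\Delta=0$.

We know of no earlier result of this generality for a single level. The closest problem is that of recovering a lattice walk from its return probabilities. Zhou [17] treats symmetric walks on $\mathbb Z$, and Larsen [11] shows that most finitely supported, centered walks on $\mathbb Z$ are determined up to equivalence. For lattices of any dimension, see Belmans, Galkin and Mukhopadhyay [2]. The inverse first-passage problem (see, e.g., Davis and Pistorius [5]) is a different one, since there the process is given and the boundary is sought.

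### 1.2. Motivation

Suppose that $\mu:=\mathsf E[X]>0$ and that a sensor signals to a fusion center at the times
$$\tau_n:=\inf\{t>\tau_{n-1}:S_t-S_{\tau_{n-1}}\ge\Delta\},\qquad \tau_0:=0,\tag{1.1}$$
without reporting the overshoots. Let $N(t):=\max\{n:\tau_n\le t\}$. Fellouris [7] shows that $\hat\mu_t:=\Delta N(t)/\tau_{N(t)}$ has the same asymptotic distribution as the sample mean when $\sqrt t\ll\Delta\ll t$. For fixed $\Delta$, on the other hand, Wald's identity gives
$$\hat\mu_t\longrightarrow \frac{\mu\Delta}{\Delta+\mathsf E[S_\tau-\Delta]}\quad\text{a.s.},$$
so the estimator is inconsistent. The corrections proposed in [7] require the law of $X$ to be known up to $\mu$, and the variance is estimated there from a second stream of messages.

It is natural to ask whether the information in the discarded overshoots is really lost. For the above class of increments it is not: the times (1.1) identify the drift, the variance and the law of the overshoots themselves.

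### 1.3. Summary

Section 2 contains the identification theorem. In Subsection 2.2 we compute the jump of the generating function of $\tau$ at its first branch point. This gives one relation between the two real solutions of $\mathsf E[e^{zX}]=w$. In Subsection 2.3 we study distant complex solutions of the same equation, and in Subsection 2.4 we use them to obtain a second relation, which completes the proof. Section 3 deals with estimation and counterexamples, and Section 4 lists open problems.

The idea of extracting two branches of an inverse function from asymptotic data, and then continuing them analytically, appears for return probabilities in Larsen [11], whose argument is Galois-theoretic. The separation of a real zero from a Wiener–Hopf factor, used in Lemma 2.1, is a technique of Borovkov [3].

## 2. Identification from one threshold

### 2.1. The main theorem

In this section $X$ is bounded, has a density and takes both signs. Thus the convex hull of its support is $[-a,b]$ with $a,b>0$. The function $\phi(z):=\mathsf E[e^{zX}]$ is entire and of exponential type. On the real line it is strictly convex and attains its minimum $w_0\in(0,1]$ at a point $\theta$. Note that $w_0=1$ if and only if $\theta=0$.

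Since $X$ has a density, $|\phi(\theta+iy)|<w_0$ for $y\ne0$, and
$$\phi(z)\to0\quad\text{as }|\operatorname{Im}z|\to\infty,\ \text{uniformly in vertical strips.}\tag{2.1}$$
For real $w>w_0$, the equation $\phi(z)=w$ has two real solutions $\beta=\beta(w)<\theta<\alpha=\alpha(w)$, and
$$\alpha\sim\frac{\log w}{b},\qquad \beta\sim-\frac{\log w}{a}\qquad\text{as }w\to\infty.\tag{2.2}$$
Near $w_0$ they are analytic functions of $v:=\sqrt{w-w_0}$, with nonzero derivatives at $v=0$. They are interchanged by $v\mapsto-v$, that is, by one turn of $w$ around $w_0$.

A tilde will mark the corresponding objects for a second walk, with the same threshold $\Delta$.

**Theorem 2.1.** *Let $\tilde X$ be any bounded random variable with a density. Suppose that, for some $\Delta>0$ and every $k\in\mathbb N$,*
$$\mathsf P(\tilde\tau=t)-\mathsf P(\tau=t)=\mathcal O(w_0^t\,t^{-k})\quad\text{as }t\to\infty.\tag{2.3}$$
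*Then $\tilde X$ and $X$ have the same law. In particular, this holds if $\tilde\tau$ and $\tau$ have the same law.*

**Remarks:** (1) We have $\mathsf P(\tau=t)\le \mathsf P(\Delta\le S_t\le\Delta+b)=\mathcal O(w_0^t)$. Hence (2.3) holds whenever the ratio of the two probabilities tends to 1 faster than every power of $1/t$.

(2) If the second walk has its own threshold $\tilde\Delta$, rescaling shows that $\tilde X/\tilde\Delta$ and $X/\Delta$ have the same law.

The proof rests on six lemmas and is given at the end of Subsection 2.4.

### 2.2. The branch point of the generating function

For a measure $m$ we write $\hat m(z):=\int e^{zx}m(dx)$. Let $\mathcal A_c$ be the convolution Banach algebra of measures $k\delta_0+f(x)dx$ with norm $|k|+\int|f(x)|e^{cx}dx$. For $|w|>w_0$, set
$$\Psi_w^+(z):=\exp\sum_{t\ge1}\frac{\mathsf E[e^{zS_t};S_t>0]}{t\,w^t},\qquad 
\Psi_w^-(z):=\exp\sum_{t\ge1}\frac{\mathsf E[e^{zS_t};S_t\le0]}{t\,w^t},$$
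for $\operatorname{Re}z\le\theta$ and $\operatorname{Re}z\ge\theta$, respectively. Both functions are zero-free and tend to 1 at infinity in their half-planes. Moreover, $\Psi_w^+=\hat u_w$, where $u_w\in\mathcal A_\theta$ is analytic in $w$, is carried by $[0,\infty)$, has a unit atom at 0, and is positive for real $w>w_0$.

Let $M_t:=\max(0,S_1,\dots,S_t)$ and $\kappa:=\inf\{t\ge1:S_t\le0\}$. The Spitzer–Baxter identities ([14]; [6], Chapter XVIII) state that, for $|w|>1$,
$$m_w:=\sum_{t\ge0}w^{-t}\,\mathsf P(M_t\in\cdot)=p(w)\,u_w,\qquad p(w):=\exp\sum_{t\ge1}\frac{\mathsf P(S_t\le0)}{t\,w^t},$$
$$1/\Psi_w^-(z)=1-\mathsf E[w^{-\kappa}e^{zS_\kappa};\kappa<\infty].\tag{2.4}$$
Since $\mathsf E[e^{\theta S_t};\kappa=t]\le w_0^t$ and $S_\kappa\in[-a,0]$, formula (2.4) extends to $|w|>w_0$ and makes $1/\Psi_w^-$ entire. The factorization on the line $\operatorname{Re}z=\theta$ then extends to
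$$1/\Psi^-_w(z)=(1-\phi(z)/w)\,\Psi_w^+(z),\qquad \operatorname{Re}z\le\theta.\tag{2.5}$$
We also have
$$p(w)=\Psi_w^-(0)\ \text{ if }\theta\le0,\qquad p(w)=\frac{w}{(w-1)\Psi_w^+(0)}\ \text{ if }\theta>0.\tag{2.6}$$
Therefore $p$ and $m_w$ continue analytically to $|w|>w_0$, apart from a simple pole at 1 when $\theta>0$, and $p(w)=m_w(\{0\})$ has no zeros there. Define
$$h_w(z):=\int_{[0,\Delta)}e^{zx}m_w(dx),\qquad G:=h_w(0).$$
For $|w|>1$ we have $G=\sum_{t\ge0}\mathsf P(\tau>t)w^{-t}$, and
$$|h_w(z)-1|\le\frac1{|w|-1}\quad\text{when }\operatorname{Re}z\le0.\tag{2.7}$$

**Lemma 2.1.** *There is a disc $V$ centered at $w_0$ with the following properties.*

*(i) $\gamma:=\beta p$ extends to an analytic, zero-free function of $w\in V$.*

*(ii) The restriction of $\beta m_w$ to $[0,\Delta)$ is analytic in $v$, in the total variation norm, for $w_0+v^2\in V$.*

*(iii) $G$ is meromorphic in $v$ and, for small $v>0$,*
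$$G(v)-G(-v)=J(w):=\Big(1-\frac\beta\alpha\Big)e^{-\beta\Delta}\,h_w(\beta)\ne0.$$

*Proof.* By (2.1) we can choose $c\in(\theta-\frac12,\theta)$ so that $\theta$ is the only zero of $\phi-w_0$ in the strip $c\le\operatorname{Re}z\le\theta$. We take $c>0$ if $\theta>0$. For real $w$ slightly larger than $w_0$, the only zero of $\phi-w$ in this strip is the simple zero $\beta>c$. On the line $\operatorname{Re}z=c$, (2.5) gives
$$B_w(z):=\Big(1-\frac{\phi(z)}w\Big)\frac{z-c+1}{z-c-1}
=\left[\frac{z-\beta}{(z-c-1)\Psi_w^+(z)}\right]\left[\frac{z-c+1}{(z-\beta)\Psi_w^-(z)}\right].$$
The brackets are analytic and zero-free in $\operatorname{Re}z\le c$ and $\operatorname{Re}z\ge c$, respectively, and tend to 1 at infinity. Thus $B_w$ has winding number zero on the line. By continuity so does $B_{w_0}$, which has no zeros there.

By the Wiener–Lévy theorem [9], a function $1+\hat f$, with $f\in L^1(e^{cx}dx)$, that has no zeros and winding number zero on this line equals $\exp\hat\ell$ for some $\ell\in L^1(e^{cx}dx)$. Apply this to $B_{w_0}$ and expand $\log(B_w/B_{w_0})$ in $\mathcal A_c$. We obtain $B_w=\exp\hat\ell_w$, with $\ell_w$ analytic in a disc $V$ around $w_0$.

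Let $\ell_w^\pm$ be the restrictions of $\ell_w$ to the two half-lines. By Liouville's theorem, the two brackets equal $\exp\hat\ell_w^+$ and $\exp\hat\ell_w^-$. Inserting this in (2.6) gives
$$\beta p=(c-1)e^{-\hat\ell_w^-(0)}\ \text{ if }\theta\le0,\qquad \beta p=\frac{w(c+1)}{w-1}e^{\hat\ell_w^+(0)}\ \text{ if }\theta>0.$$
In the second case $w_0<1$, so (i) holds after shrinking $V$. We also obtain
$$\beta\,\hat m_w(z)=\gamma(w)\,\frac{\beta-z}{c+1-z}\,e^{-\hat\ell_w^+(z)}.\tag{2.8}$$
The fraction is the transform of $\delta_0+(\beta-c-1)e^{-(c+1)x}1_{\{x>0\}}dx$, which proves (ii).

By (2.8), replacing $v$ with $-v$ multiplies $\hat m_w(z)$ by
$$\frac{1-z/\alpha}{1-z/\beta}=\frac\beta\alpha+\Big(1-\frac\beta\alpha\Big)\frac{\beta}{\beta-z}.$$
This is the transform of a measure on $[0,\infty)$ that gives mass $1-(1-\beta/\alpha)e^{-\beta x}$ to $[0,x)$ for $x>0$. Convolving it with $m_w$ yields the formula in (iii). Finally, $h_w(\beta)\ne0$, because $m_w$ is a nonzero multiple of the positive measure $u_w$. ∎

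From now on we assume the hypotheses of Theorem 2.1.

**Lemma 2.2.** *$\tilde X$ takes both signs, $\tilde w_0=w_0$, $\tilde a=a$, and $\tilde J(w)=J(w)$ for all real $w>w_0$, $w\ne1$.*

*Proof.* By (2.3), the function
$$(1-1/w)(G-\tilde G)=\sum_{t\ge1}\big[\mathsf P(\tilde\tau=t)-\mathsf P(\tau=t)\big]w^{-t}\tag{2.9}$$
is analytic in $|w|>w_0$ and infinitely differentiable on $[w_0,\infty)$. Its asymptotic expansion as $w\downarrow w_0$ therefore contains only even powers of $v$. By Lemma 2.1(iii), the expansion of $(1-1/w)G$ contains an odd power. Hence $(1-1/w)\tilde G$ is not analytic at $w_0$.

This excludes $\tilde X\le0$, for which $(1-1/w)\tilde G=1$. It also excludes $\tilde X\ge0$, for which $\mathsf P(\tilde\tau>t)\le e^{x\Delta}\tilde\phi(-x)^t$ for all $x>0$, so that $\tilde G$ is entire in $1/w$. Thus $\tilde X$ takes both signs and $\tilde w_0\ge w_0$. If $\tilde w_0>w_0$, then (2.9) would make $(1-1/w)\tilde G$ analytic at $\tilde w_0$, contrary to Lemma 2.1(iii). So $\tilde w_0=w_0$.

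Comparing odd powers now gives $\tilde J=J$ near $w_0$, and analytic continuation gives it for the remaining $w$. By (2.2) and (2.7), $\log J(w)\sim(\Delta/a)\log w$ as $w\to\infty$, whence $\tilde a=a$. ∎

### 2.3. Distant roots

A solution of $\phi(z)=w$ will be called a *root over $w$*, and a *left root* if $\operatorname{Re}z<\theta$. The same terms apply to $\tilde\phi$. We use three classical results.

* **Denjoy–Carleman–Ahlfors** ([13], Chapter XI). An entire function of order one has at most two finite asymptotic values.
* **Titchmarsh** ([15]; [12], Lecture 17). If the support of a nonzero finite complex measure $m$ has a convex hull of finite length $l$, then $\hat m$ has $lR/\pi+o(R)$ zeros in $|z|<R$, counted with multiplicity.
* **Ahlfors** ([1]; [8], Chapter 5). Let $A(R)$ be the mean number of roots over $w$ in $|z|<R$, for $w$ uniform on the Riemann sphere. Let $\Lambda(R)$ be the spherical length of the image of $|z|=R$. Call a component of $\phi^{-1}(D)$ with closure in $|z|<R$ an *island* over $D$. Then $q\ge3$ discs with disjoint closures have at least $(q-2)A(R)-h\Lambda(R)$ islands over them in total, where $h$ depends only on the discs.

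Let $\mathcal E$ be the countable set consisting of 1 and the critical and finite asymptotic values of $\phi$ and $\tilde\phi$. A compact path that avoids $\mathcal E$ has a unique lift from every root over its initial point. Indeed, a lift that could not be continued would converge either to a critical point or to infinity.

Let $\xi>\log3$ and $s=x+iy$, with $\log w_0<x\le\xi$. Consider the image under the exponential map of the broken line
$$\xi\ \longrightarrow\ \xi+iy\ \longrightarrow\ x+iy.$$
Lift it from the four real roots $(\alpha,\beta,\tilde\alpha,\tilde\beta)$ over $e^\xi$, and denote the endpoints by
$$Q_\xi(s)=(z_+,z_-,\tilde z_+,\tilde z_-).$$
This is defined as long as $\xi$ and $y$ avoid certain countable sets, which we tacitly exclude. The next two proofs use the classical length–area method.

**Lemma 2.3.** *(i) For fixed $\xi$, each coordinate of $Q_\xi(s)$ is an injective function of $s$.*

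*(ii) As $L\to\infty$, there are $\xi_L>\log 3$, $\varepsilon_L\to0$ and sets $Y_L$ of Lebesgue measure $o(L)$ with the following property. For $y\in[-L,L]\setminus Y_L$ and $\log w_0<x\le\xi_L$, each coordinate of $Q_{\xi_L}(x+iy)$ is within $\varepsilon_LL$ of the corresponding coordinate of*
$$(iy/b,\ -iy/a,\ iy/\tilde b,\ -iy/a).\tag{2.10}$$

*Proof.* We treat the first coordinate, $z(s)$. The others are handled by replacing $X$ with $-X$, $\tilde X$ or $-\tilde X$. Locally, $z(s)$ agrees with an analytic function whose derivative is $(\phi/\phi')(z(s))$.

(i) The curve $y\mapsto z(\xi+iy)$ stays in $\operatorname{Re}z>\theta$, since $|\phi|=e^\xi>w_0$ on it. If it were not injective, uniqueness of lifts would make it a smooth simple closed curve. But it meets the real axis only at $\alpha(e^\xi)$, and does so transversally, which is impossible for such a curve.

If $z(s)=z(s')$, then $e^s=e^{s'}$, so the two horizontal segments have the same image. Lifting this image backwards gives $z(\xi+iy)=z(\xi+iy')$. Hence $s=s'$.

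(ii) We first show that, for every compact set $\mathcal K$ in $\operatorname{Re}z>0$,
$$\iint_{L\mathcal K\cap\{|\phi|\ge1\}}|\phi'/\phi-b|^2\,d^2z=o(L^2).\tag{2.11}$$
In this half-plane, $U_L(z):=|\phi(Lz)e^{-bLz}|^{1/L}$ is subharmonic and at most 1, and $U_L(x)\to1$ for every real $x>0$. The sub-mean value inequality on the discs $|z-x|<x$ shows that $U_L\to1$ locally in $L^1$. Hence the positive measures $\nabla^2U_L$ tend to zero on compact sets. Away from the zeros of $\phi(Lz)$,
$$\nabla^2U_L=U_L\,|(\phi'/\phi)(Lz)-b|^2.$$
Since $U_L(z)\ge e^{-b\operatorname{Re}z}$ wherever $|\phi(Lz)|\ge1$, (2.11) follows.

Fix a small $\varepsilon>0$ and put $\varepsilon':=\varepsilon^3/(2b)$. For $\xi\in[\varepsilon^3L,2\varepsilon^3L]$, (2.2) gives $z(\xi)=\xi/b+o(L)$ uniformly. Follow the lift of the vertical line through $\xi$ in both directions, stopping when $|y|=L$ or $|z(s)-s/b|=\varepsilon'L$. The stopped curves are simple and disjoint. They lie in $L\mathcal K\cap\{|\phi|\ge1\}$ for some $\mathcal K$ depending on $\varepsilon$. Integrating over their parameters and changing variables, we get
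$$\iint|z'(s)-1/b|^2\,dy\,d\xi\le b^{-2}\iint_{L\mathcal K\cap\{|\phi|\ge1\}}|\phi'/\phi-b|^2\,d^2z=o(L^2).$$
If a curve is stopped by the second rule, then for large $L$ its inner integral is at least $\varepsilon'^2L/4$, by the Cauchy–Schwarz inequality. This happens only for a set of $\xi$ of measure $o(L)$. We fix a $\xi$ for which it happens to none of the four coordinates.

Next, for $|y|\le L$, follow the lift of the horizontal segment from $\xi+iy$ towards $\log w_0+iy$, stopping if it moves a distance $\varepsilon L$. By (i), these curves are simple and disjoint. They lie in a disc of radius $C_0L$, with $C_0$ independent of $\varepsilon$, so
$$\iint|z'(s)|^2\,dx\,dy\le\pi C_0^2L^2.$$
For large $L$ each segment has length at most $3\varepsilon^3L$. Thus a curve that is stopped has inner integral at least $L/(3\varepsilon)$, and the corresponding $y$ have measure at most $3\pi C_0^2\varepsilon L$. For all other $y$,
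$$|z(x+iy)-iy/b|\le(\varepsilon+\varepsilon'+2\varepsilon^3/b)L.$$
It remains to let $\varepsilon\to0$ sufficiently slowly as $L\to\infty$. ∎

We may assume that $\varepsilon_L\ge L^{-1/8}$. Put $C:=1+\max(1/a,1/b,1/\tilde b)$.

**Lemma 2.4.** *For almost every $\rho>0$, the following holds for both $\phi$ and $\tilde\phi$. Let $w$ go once around the circle $|w-w_0|=\rho$, from any fixed starting point. Then all but $o(L)$ of the lifts that start in $|z|\le CL$ stay within $L^{7/8}$ of their starting points.*

*Proof.* A change of variables gives
$$\iint\sum_{\phi(z)=w}\frac{(1+|z|)^{-5/2}}{|\phi'(z)|^2}\,d^2w=\iint(1+|z|)^{-5/2}d^2z<\infty.$$
Hence almost every circle avoids $\mathcal E$ and satisfies
$$\sum_{\text{lifts}}\int|z'(w)|^2(1+|z(w)|)^{-5/2}|dw|<\infty.$$
A lift that starts in $|z|\le CL$ and moves a distance $L^{7/8}$ contributes at least a constant times $L^{7/4-5/2}$ to this sum. So there are only $\mathcal O(L^{3/4})$ such lifts. ∎

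For a disc $D$, let $\frac12D$ be the concentric closed disc of half the radius. Call a root over the center of $D$ *regular* if the inverse branch through it extends analytically to $D$ and stays within $L^{7/8}$ of the root on $\frac12D$.

**Lemma 2.5.** *There is a constant $C_1$, depending only on $X$ and $\tilde X$, with the following property. Let $D_1,\dots,D_q$, $q\ge3$, be discs with disjoint closures. For all large $L$, at most $C_1L$ of the roots of $\phi$ and $\tilde\phi$ in $|z|\le CL$ over the $q$ centers fail to be regular.*

*Proof.* It suffices to treat $\phi$. Put $\lambda:=(a+b)/\pi$. By Titchmarsh's theorem, each $w$ has $\lambda R+o(R)$ roots over it in $|z|<R$. Fatou's lemma gives $A(R)\ge\lambda R-o(R)$. Moreover, $A(R)=\mathcal O(R)$ since $\phi$ has exponential type, and $\Lambda(R)^2=\mathcal O(RA'(R))$ by the Cauchy–Schwarz inequality. We can therefore choose $R\in[(C+1)L,(C+2)L]$ with $\Lambda(R)=\mathcal O(\sqrt L)$.

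Let $n_i$ be the number of roots over the center of $D_i$ in $|z|<R$, counted with multiplicity. Let $I_i$ be the number of islands over $D_i$, and $I_i'$ the number of those on which $\phi$ is one-to-one. Every other island contains at least two of these roots, so $n_i\ge2I_i-I_i'$. By Ahlfors' theorem,
$$\sum_i(n_i-I_i')\le2\sum_i(n_i-I_i)\le2\big[q\lambda R-(q-2)\lambda R\big]+o(L)=4\lambda R+o(L).$$
The islands are disjoint, so all but $\mathcal O(\sqrt L)$ of them have area at most $L^{3/2}$. If $\phi$ is one-to-one on such an island, its inverse has derivative $\mathcal O(L^{3/4})$ on $\frac12D_i$, by the sub-mean value inequality. The corresponding root is then regular. ∎

### 2.4. The ratio of the real roots

**Lemma 2.6.** *$\tilde\beta/\tilde\alpha=\beta/\alpha$ for all real $w>1$.*

*Proof.* Take $V$ small enough that Lemma 2.1 holds for both walks, $V\subset\{w_0/2<|w|<2\}$, and $1\notin V\setminus\{w_0\}$. The function
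$$\tilde p/p=(\tilde\gamma/\gamma)(\beta/\tilde\beta)$$
is analytic and zero-free near $v=0$. Indeed, $\beta$ and $\tilde\beta$ are both nonzero at $v=0$ if $w_0<1$, and both have simple zeros there if $w_0=1$. Let $r(v)$ be an analytic logarithm of this function and put
$$T:=\frac{r(-v)-r(v)}\Delta,\qquad\text{so that}\qquad e^{\Delta T}=\frac{\tilde\beta/\tilde\alpha}{\beta/\alpha}.$$
By analytic continuation, it suffices to show that $T\equiv0$.

Suppose not. Then $T$ vanishes to some finite order $j\ge1$ at $v=0$. Regarding $T$ locally as a function of $w$, we have $(w-w_0)T'/T\to j/2$. After shrinking $V$,
$$|w-w_0|\,|T'(w)|\ge\tfrac13|T(w)|>0\quad\text{on }V\setminus\{w_0\}.\tag{2.12}$$

*Step 1: choice of a disc.* The number of points of $\vartheta+2\pi\mathbb Z$ in $Y_L$ has integral $o(L)$ over $\vartheta\in[0,2\pi)$. We restrict $L$ to a sequence along which this number is $o(L)$ for almost every $\vartheta$.

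Fix an integer $q\ge\max(3,2000C_1)$. Choose $w_1,\dots,w_q$ with $|\arg(w_i-w_0)|<\pi/4$ such that:

* $\arg w_i$ is one of the above values of $\vartheta$, and the open ray from 0 through $w_i$ avoids $\mathcal E$;
* Lemma 2.4 applies to $\rho_i:=|w_i-w_0|$;
* the discs $D_i$ with centers $w_i$ and radii $\rho_i/2$ have disjoint closures contained in $V$.

The first two requirements exclude only a null set. The discs lie in $\operatorname{Re}w>w_0$, and on them we take $v$ to be the principal square root.

By Lemma 2.5, after relabeling and passing to a subsequence of $L$, at most $C_1L/q$ roots over $w_1$ in $|z|\le CL$ are irregular. Write $D:=D_1$ and $\rho:=\rho_1$.

*Step 2: two families of roots.* There are $L/\pi+o(L)$ values $y\in\arg w_1+2\pi\mathbb Z$ with
$$\sqrt{\varepsilon_L}\,L\le|y|\le L,\qquad y\notin Y_L.$$
For each of them, let $Q:=Q_{\xi_L}(\log|w_1|+iy)$. Let $Q^*$ be obtained from $Q$ by lifting one turn around the circle $|w-w_0|=\rho$. By Lemma 2.3(i) and uniqueness of lifts, each of the eight coordinates is an injective function of $y$.

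Discard $y$ if one of the four lifts of the circle moves more than $L^{7/8}$, or if one of the eight roots is irregular. This removes at most $4C_1L/q+o(L)$ values. For large $L$, at least
$$(1/\pi-5C_1/q)\,L\tag{2.13}$$
values remain. For each of these, let $g,\tilde g$ be the inverse branches on $D$ through the coordinates $z_-,\tilde z_-$ of $Q$. Define $g^*,\tilde g^*$ from $Q^*$ in the same way.

*Step 3: two approximate translations.* We claim that there is a function $d$ on $D$, independent of $y$ and $L$, such that
$$\tilde g-g=d+o(1),\qquad \tilde g^*-g^*=d+T+o(1),\tag{2.14}$$
uniformly on $\frac12D$ and in the remaining values of $y$.

Take logarithms in $J=\tilde J$ and continue analytically along the paths that define $Q$ and $Q^*$. On the circle, $m_w$ and $\tilde m_w$ are continued by means of Lemma 2.1(ii). We obtain
$$\Delta(\tilde z_--z_-)=\log\Big(1-\frac{\tilde z_-}{\tilde z_+}\Big)-\log\Big(1-\frac{z_-}{z_+}\Big)+\log\tilde h_w(\tilde z_-)-\log h_w(z_-).\tag{2.15}$$
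While $|w|\ge3$, no lift can cross the imaginary axis, where $|\phi|\le1$. Hence $\operatorname{Re}z_-<0<\operatorname{Re}z_+$, and $(z_+-z_-)/z_+$ avoids $(-\infty,0]$. Also $|h_w(z_-)-1|\le\frac12$, by (2.7). The same holds for the second walk. Thus all logarithms in (2.15) have their principal values when the path reaches $|w|=3$.

The rest of the path does not depend on $y$ or $L$. It runs along a ray to $w_1$, then around the circle in the case of $Q^*$, and then to any point of $\frac12D$. Along it, each root equals its value in (2.10) times $1+o(1)$, uniformly. Consequently,
$$1-z_-/z_+\to1+b/a.$$
Since $w$ stays away from 0 and $|z_-|\to\infty$, (2.1) forces $|\operatorname{Re}z_-|\to\infty$. By continuity along the path, $\operatorname{Re}z_-\to-\infty$. The restrictions of $m_w$ to $[0,\Delta)$ form a norm-compact family along this part of the path. So $h_w(z_-)\to p(w)$ uniformly, and $p$ is bounded away from zero there.

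Together with the same limits for the second walk, this turns (2.15) into
$$\Delta(\tilde z_--z_-)=\log\frac{a+\tilde b}{a+b}+\log\frac{\tilde p(w)}{p(w)}+o(1),$$
where the last logarithm is continued along the path. One turn around the circle increases it by $r(-v)-r(v)=\Delta T$. This proves (2.14).

*Step 4: an impossible arithmetic progression.* Let $Z$ and $\tilde Z$ be the sets of left roots of $\phi$ and $\tilde\phi$ over $w_1$ in $|z|\le L/a+2\varepsilon_LL$. By (2.5), the points of $Z$ are zeros of $1/\Psi^-_{w_1}$. By (2.4), this function is the transform of a measure carried by $[-a,0]$. Titchmarsh's theorem and $\tilde a=a$ give
$$|Z|,\ |\tilde Z|\le L/\pi+o(L).\tag{2.16}$$

Identify each regular root with its inverse branch on $D$. The pairs $(g,\tilde g)$ and the pairs $(g^*,\tilde g^*)$ form two partial matchings between $Z$ and $\tilde Z$, each of size at least (2.13). Follow the second matching from $Z$ to $\tilde Z$, and then the first one back to $Z$. This defines a partial injection of $Z$ into itself. By (2.13) and (2.16), it is undefined at no more than $11C_1L/q$ points. Its 50th iterate is therefore undefined at no more than $550C_1L/q<|Z|$ points.

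By (2.14), there are consequently inverse branches $g_0,\dots,g_{50}$ of $\phi$ on $D$ with
$$g_{j+1}=g_j+T+o(1)\quad\text{uniformly on }\tfrac12D,\qquad 0\le j<50.$$
Cauchy's formula gives $g_{50}'(w_1)-g_0'(w_1)=50\,T'(w_1)+o(1)$. Hence one of $g_0,g_{50}$, call it $g$, satisfies $|g'(w_1)|\ge25|T'(w_1)|-o(1)$.

An inverse branch is univalent. By Koebe's one-quarter theorem and (2.12), $g(D)$ contains the disc centered at $g(w_1)$ with radius
$$\frac14\cdot\frac\rho2\,|g'(w_1)|\ge\frac{25}{24}|T(w_1)|-o(1).$$
The neighbor of $g$ in the progression supplies another root over $w_1$, at distance $|T(w_1)|+o(1)>0$ from $g(w_1)$. For large $L$, this root lies in $g(D)$. But $\phi$ is one-to-one on $g(D)$, a contradiction. ∎

*Proof of Theorem 2.1.* Let $w\to\infty$ along the real axis. Lemmas 2.2 and 2.6, together with (2.7), give
$$e^{\Delta(\tilde\beta-\beta)}=\frac{\tilde h_w(\tilde\beta)}{h_w(\beta)}=1+\mathcal O(1/w).$$
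Since $\Delta>0$, we obtain $\tilde\beta-\beta=\mathcal O(1/w)$. Then Lemma 2.6 and (2.2) give
$$\tilde\alpha-\alpha=(\alpha/\beta)(\tilde\beta-\beta)=\mathcal O(1/w).$$
Because $\tilde X$ is bounded, $\log\tilde\phi$ is Lipschitz on the real line. Therefore
$$\tilde\phi(\beta)=\tilde\phi(\tilde\beta)\,e^{\mathcal O(1/w)}=w+\mathcal O(1)=\phi(\beta)+\mathcal O(1),$$
and similarly $\tilde\phi(\alpha)=\phi(\alpha)+\mathcal O(1)$.

Thus $\tilde\phi-\phi$ is bounded on the real axis. It is also bounded on the imaginary axis and has exponential type. By the Phragmén–Lindelöf principle it is bounded in each quadrant, hence constant. It vanishes at 0, so $\tilde\phi=\phi$. ∎

## 3. Fixed-threshold estimation

### 3.1. A consistent estimator

We return to the sampling times (1.1), with $\Delta$ fixed and known. Our estimator applies the minimum distance principle of Wolfowitz [16] on an increasing sequence of compact sets.

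Let $\mathcal F_k$ be the set of laws on $[-k,k]$ whose density satisfies $\int f\log^+f\le k$. These densities form a closed, convex, uniformly integrable subset of $L^1$. Hence $\mathcal F_k$ is compact under weak convergence. Fix a dense sequence in each $\mathcal F_k$.

Let $H_n$ be the empirical distribution function of $\tau_i-\tau_{i-1}$, $1\le i\le n$. For an increment law $F'$, put
$$\varrho_n(F'):=\sum_{j\ge1}2^{-j}\,\big|\mathsf P_{F'}(\tau\le j)-H_n(j)\big|.$$
Take the smallest $k$ whose dense sequence has a member with $\varrho_n<n^{-1/3}$, and let $F_n^*$ be the first such member. If there is no such $k$, let $F_n^*$ be uniform on $[-1,1]$. Finally, let $\mu_t^*$ and $\sigma_t^*$ be the mean and standard deviation of $F^*_{N(t)}$.

**Theorem 3.1.** *Suppose that $X$ is bounded, takes both signs, has mean $\mu\ge0$, and has a density with $\int f\log^+f<\infty$. Let $F$ be its law and $\sigma$ its standard deviation. Then, for every fixed $\Delta>0$, almost surely as $t\to\infty$,*
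$$F^*_{N(t)}\to F\ \text{ weakly},\qquad \mu_t^*\to\mu,\qquad\sigma_t^*\to\sigma.$$

*Proof.* Since $\mu\ge0$, the gaps $\tau_i-\tau_{i-1}$ are finite i.i.d. copies of $\tau$, and $N(t)\to\infty$. If $F'$ has a density, then $\mathsf P_{F'}(M_j=\Delta)=0$. Thus $\mathsf P_{F'}(\tau\le j)=\mathsf P_{F'}(M_j\ge\Delta)$ is continuous in $F'$ on each $\mathcal F_k$, and so is $\varrho_n$.

Choose $k_0$ with $F\in\mathcal F_{k_0}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $\varrho_n(F)<n^{-1/3}$ for all large $n$. For such $n$, continuity gives $F_n^*\in\mathcal F_{k_0}$ and $\varrho_n(F_n^*)<n^{-1/3}$.

Every limit point of $(F_n^*)$ therefore lies in $\mathcal F_{k_0}$ and gives $\tau$ the same law as $F$ does. By Theorem 2.1 it equals $F$. Compactness yields $F_n^*\to F$. The moments converge because the supports eventually lie in $[-k_0,k_0]$. ∎

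**Remarks:** (1) The estimator requires no prior bound on the support or the entropy of $X$.

(2) For this class of increments, the second stream of messages in [7], Subsection 3.5, is not needed for consistent estimation of $\sigma$.

(3) In a sensor network, the theorem applies to each sensor separately. The sensors may have different, unknown noise distributions and arbitrary fixed thresholds.

### 3.2. Cases in which the drift is not identified

**Theorem 3.2.** *For every $\Delta>0$, there are bounded increments with different positive means that generate the same law of $(\tau_n)$. They can be chosen either (i) positive and absolutely continuous, or (ii) lattice and taking both signs.*

*Proof.* Fix an integer $k\ge2$.

(i) Let $Y$ be uniform on $[-1,2]$ and $X:=\Delta(1+\varepsilon Y)/k$, where $0<\varepsilon<1/(2k)$. Then $X>0$ and $S_{k-1}<\Delta<S_{k+1}$. Hence $\tau=k$ if $Y_1+\dots+Y_k\ge0$, and $\tau=k+1$ otherwise. The law of $\tau$ does not depend on $\varepsilon$, whereas $\mu=\Delta(1+\varepsilon/2)/k$ does.

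(ii) Let $Y=\pm1$ have positive mean and $X:=cY$, where $\Delta/k\le c<\Delta/(k-1)$. Then $\tau$ is the time at which the walk with increments $Y$ first reaches $k$, whatever the value of $c$. ∎

**Remark:** The condition $\Delta>0$ cannot be dropped from Theorem 2.1 either. By Sparre Andersen's theorem ([6], Chapter XII), $\inf\{t\ge1:S_t\ge0\}$ has the same law for all symmetric, absolutely continuous increments.

## 4. Conclusions

Among bounded, absolutely continuous increments that take both signs, the law of the first-passage time over one positive level determines the increment distribution. Level-triggered sampling therefore identifies the walk at every fixed threshold, although no overshoot is ever observed.

Our argument gives no rate of convergence for the resulting estimators, and the best attainable rate at a fixed threshold remains open. We have also not settled identification for unbounded increments, or for the two-sided scheme that reports exits from $(-\Delta,\Delta)$.
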